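# Exact decay of localised states in a long-range hopping model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cao, Rosso, Bouchaud and Le Doussal argued that, at strong disorder, the eigenstates of their Beta banded random matrix decay like $e^{-\beta T(x)}$, where $T$ is a long-range first-passage time. We prove that on the infinite chain, for hopping exponent $1<\mu<2$, this law holds at every disorder strength and for every eigenstate of non-zero energy, with a power-saving error in the exponent. We also establish three limits to this picture. The law fails for $\mu>2$. For $1<\mu<2$, no stretched exponential $\exp(-C|x|^{\mu-1})$ bounds these eigenstates from above or from below. Finally, the stretching exponent is not universal: for each $1<\mu<2$, every value in $[\mu-1,1]$ occurs in the broadly distributed class, and the randomised sparse matrix is exponentially localised.

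## I. Introduction

The tail of a localised state is a sum of amplitudes over paths. At strong disorder one often keeps only the dominant paths, which turns localisation into a polymer problem [2]. At weak disorder this approximation normally fails, and the decay is set by interference and depends on the energy.

Cao, Rosso, Bouchaud and Le Doussal [1] introduced a model in which the polymer problem is explicit. Their Beta banded random matrix (BBRM) has zero diagonal and hopping elements $Q_{xy}=e^{-\beta\tau_{xy}}$, where the $\tau_{xy}$ are independent exponential variables of mean $|x-y|^{1+\mu}$. Let
$$T(x)=\inf_{\text{paths }0\to x}\ \sum_{b\in\text{path}}\tau_b$$
be the first-passage time. For $\beta\gg1$ they argued that $-\ln|\phi(x)|\approx\beta T(x)$. When $1<\mu<2$, $T(x)$ grows with exponent $\mu-1$ [3,4], so they predicted $|\phi(x)|\sim\exp(-C|x|^{\mu-1})$. They proposed that this form holds for every $\beta$ and throughout their *broadly distributed* class, which includes the randomised sparse matrix (RSM).

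We determine how far these predictions extend on $\mathbb Z$. The first one needs no strong disorder.

**Theorem 1.** *Let $1<\mu<2$. There is $\delta=\delta(\mu)>0$ such that, for every $\beta>0$, the following holds almost surely. The BBRM has pure point spectrum, its non-zero eigenvalues are simple, and each corresponding eigenstate satisfies*
$$\ln|\phi(x)|=-\beta T(x)+O(|x|^{\mu-1-\delta}),\qquad |x|\to\infty. \tag{1}$$
*The implied constant depends on $\phi$ and on the realisation. Moreover $-\ln|\phi(x)|=|x|^{\mu-1+o(1)}$, but*
$$\liminf_{|x|\to\infty}\frac{-\ln|\phi(x)|}{|x|^{\mu-1}}=0,\qquad \limsup_{|x|\to\infty}\frac{-\ln|\phi(x)|}{|x|^{\mu-1}}=\infty. \tag{2}$$

Thus all these eigenstates share one random tail to leading order, and the constant $C$ does not exist. The universality prediction fails even for the exponent.

**Theorem 2.** *Let $1<\mu<2$ and $\mu-1\le\alpha\le1$. There is a broadly distributed ensemble with exponent $\mu$ such that, at every disorder strength, almost surely the spectrum is simple and pure point and every eigenstate satisfies $-\ln|\phi(x)|=|x|^{\alpha+o(1)}$. For $\alpha=1$ one can take the RSM, whose eigenstates satisfy $|\phi(x)|\le C_\phi e^{-c|x|}$ with $c=c(\mu,\beta)>0$.*

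**Theorem 3.** *Let $\mu>2$ and $\beta>0$. Almost surely $T(x)\le(1+o(1))|x|$, whereas for every $\gamma>0$ the BBRM has an eigenstate of non-zero energy with $|\phi(x)|\le C_\phi e^{-\gamma|x|}$.*

The closest rigorous results we know concern deterministic hopping $|x-y|^{-r}$ with a random potential. Localisation at all disorder strengths was proved there by Jakšić and Molchanov for $r>8$ [6], and by Jiang and Shi for $r>3/2$ [7], who also bound the eigenstates from above by a power law. We know of no earlier proof of asymptotics such as (1). On the classical side, Chatterjee and Dey [4] proved that $\ln T(x)/\ln|x|\to\mu-1$ in probability for $1<\mu<2$. The universality argument of [1] compares $T$ with the chemical distance of long-range percolation. That distance is at least linear for all $\mu>1$ [5], which already suggests our result on the RSM.

We use fractional moments [8], spectral averaging [9] and decoupling at rare barriers [10]. Ref. [7] also combines these tools, with blocks and auxiliary randomness. Rescaling the hopping to imitate a potential is related to Wegner estimates for random hopping [11]. The exact coefficient in (1) comes from two further steps. We bound the resolvent from both sides by modified passage times, and we show that the modifications are negligible.

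Section II defines the ensembles, and section III bounds the resolvent. Section IV proves the stability of the passage time. Section V deduces the theorems. Two technical lemmas are proved in the appendices.

## II. Broadly distributed ensembles

### A. Definitions

Throughout, $\mu>1$ and $\langle x\rangle=1+|x|$. A bond $b=\{x,y\}$ with $x<y$ has length $|b|=y-x$. It *crosses* $i$ if $x\le i<y$, and it *touches* a set if it has an endpoint there. We consider three real symmetric ensembles with independent entries.

- **BBRM.** Here $Q_{xx}=0$ and $Q_b=e^{-\beta\tau_b}$, where, with $\theta=1$,
$$\mathbb P(\tau_b>t)=\exp(-t^\theta|b|^{-1-\mu}). \tag{3}$$
- **Weibull ensemble.** The hopping is defined in the same way with $\theta\in(\mu-1,1]$, and $Q_{xx}$ is uniform on $[-\frac12,\frac12]$.
- **RSM.** Diagonal and nearest-neighbour entries are uniform on $[-\frac12,\frac12]$. Any other entry has this law with probability $\min(1,\beta^{-1}|b|^{-1-\mu})$, and is zero otherwise.

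The class of [1] is defined by $\ln\mathbb E e^{-s|Q_b|}=-f(s)/g+O(g^{-2})$ as $g\propto|b|^{1+\mu}\to\infty$, with $f$ slowly varying and $O(\ln s)$. It contains the BBRM and the RSM. It also contains the Weibull ensemble, for which $g=\beta^\theta|b|^{1+\mu}$ and
$$f(s)=\int_0^\infty(1-e^{-se^{-v}})\,\theta v^{\theta-1}dv\sim(\ln s)^\theta .$$

For the BBRM, lack of memory gives the following fact.

**(M)** The minimum $m_x=\min_y\beta\tau_{xy}$ is exponential with rate $\lambda=\beta^{-1}\sum_{y\ne0}|y|^{-1-\mu}$, and is independent of $(\beta\tau_{xy}-m_x)_y$.

### B. Resolvent and eigenstates

In each ensemble, $\sum_{b\text{ crosses }i}|Q_b|$ has finite mean. By ergodicity it is bounded along a two-sided sequence of sites $i$. So $Q$ is a direct sum of finite matrices plus a bounded operator. It is therefore essentially self-adjoint on finitely supported vectors, and its restrictions to $[-N,N]$ converge to it in the strong resolvent sense.

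Write $G(x,y;z)=(Q-z)^{-1}(x,y)$ and $u(x)=G(x,0;E+i0)$. "Almost everywhere" (a.e.) refers to $\mathbb P\otimes dE$. The boundary values exist a.e., and $u(0)\neq0$ a.e. Constants in a.e. bounds may depend on the realisation and on $E$. Let $P_E$ be the projection on $\ker(Q-E)$.

**Lemma 1.** *Let $I\subset\mathbb R$ be a Borel set, with $0\notin I$ for the BBRM. Suppose that $\liminf_{\eta\downarrow0}\|G(\cdot,0;E+i\eta)\|_2<\infty$ a.e. on $I$. Then:*

*(a) Almost surely the spectrum in $I$ is pure point.*

*(b) Let $F$ be a deterministic function, or $\beta T$ plus such a function. If $|u|\le Ce^{-F}$ a.e. on $I$, then almost surely every non-zero $P_E\delta_0$ with $E\in I$ obeys a bound of the same form. The same holds for a lower bound $|u|\ge ce^{-F}$.*

*(c) If such a lower bound holds, then almost surely the eigenvalues in $I$ are simple, with eigenstates $P_E\delta_0$.*

This variant of the Simon–Wolff criterion is proved in Appendix A.

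## III. Bounds on the resolvent

### A. Lower bound across a bond

Interference across one bond costs at most a power of the distance to the origin.

**Lemma 2.** *Almost everywhere there is $c>0$ such that*
$$|u(y)|\ge c\,(\langle x\rangle\langle y\rangle)^{-8/\theta}\,|Q_{xy}|\,|u(x)|$$
*for all $x\ne y$. For the RSM this holds for $|x-y|=1$, with $\theta=1$.*

*Proof.* Restrict to $|E|\le R$ and let $L\ge2R+2$. Put $q=Q_{xy}$. A superscript $\circ$ denotes boundary values for the operator with this bond removed, which are independent of $q$. The resolvent identity reads
$$u(w)=u^\circ(w)-qG^\circ_{wx}u(y)-qG^\circ_{wy}u(x).$$
Taking $w=x$ and $w=y$ gives
$$qG^\circ_{yy}u(x)=u^\circ(y)-(1+qG^\circ_{xy})u(y),\qquad d\,u(y)=u^\circ(y)+qh, \tag{4}$$
where $d=(1+qG^\circ_{xy})^2-q^2G^\circ_{xx}G^\circ_{yy}$ and $h=G^\circ_{xy}u^\circ(y)-G^\circ_{yy}u^\circ(x)$.

For any self-adjoint $A$, the weak-$L^1$ inequality [13, Lemma 3.1] states that
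$$\big|\{E:|\langle f,(A-E-i0)^{-1}f'\rangle|>L\}\big|\le C\|f\|\|f'\|/L.$$
We apply it to the entries of $G^\circ$ and to the Schur formula $1/G^\circ_{yy}=Q_{yy}-E-\langle f,(A-E-i0)^{-1}f\rangle$. In that formula $f$ is the off-diagonal column at $y$, so $\mathbb E\|f\|^2\le C$. Hence, outside a set of measure $C/L$,
$$|G^\circ_{xx}|,\ |G^\circ_{xy}|,\ |G^\circ_{yy}|,\ |G^\circ_{yy}|^{-1}\le L .$$

The inequality $|u^\circ(y)+qh|<|u^\circ(y)|/L$ confines $\ln|q|$ to an interval of length $3/L$ that does not depend on $q$. It therefore has probability at most $CL^{-\theta}$.

Outside both exceptional sets, $|d|\le5L^2$. Then (4) gives $|u^\circ(y)|\le5L^3|u(y)|$ and $|q||u(x)|\le7L^4|u(y)|$. Choose $L=L_0(\langle x\rangle\langle y\rangle)^{2/\theta}$. The exceptional sets have total measure at most $CL_0^{-\theta}$, which tends to zero as $L_0\to\infty$. ∎

### B. Block expansion

The BBRM has no random potential, so we create one. Let $a_x$ be auxiliary independent exponential variables of rate 2, and for $\operatorname{Im}z>0$ set
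$$\hat Q_{xy}=e^{a_x+a_y}Q_{xy},\qquad V_x=-ze^{2a_x}.$$
For the other two ensembles set $a_x=0$ and $V_x=Q_{xx}-z$, and let $\hat Q$ be the off-diagonal part of $Q$. In all cases, on a finite set $\Lambda$,
$$Q-z=D(\hat Q+V)D,\qquad D=\operatorname{diag}(e^{-a_x}).$$
By Borel–Cantelli, $e^{a_x}\le C\langle x\rangle$ almost surely.

For the BBRM we assume $|E|\ge E_0>0$, where $z=E+i\eta$. For the other ensembles we take $E_0=0$. We claim that, for all $\zeta\in\mathbb C$,
$$\mathbb P\big(|V_x-\zeta|\le h\ \big|\ \hat Q,(V_y)_{y\ne x}\big)\le\varrho h, \tag{5}$$
with $\varrho=(2+\lambda)/E_0$ for the BBRM and $\varrho=2$ otherwise.

Only the BBRM needs an argument. The conditioning involves $a_x$ only through $(\beta\tau_{xy}-a_x)_y$, that is, through $(\beta\tau_{xy}-m_x)_y$ and $m_x-a_x$. By (M), the conditional law of $a_x$ is a shifted exponential of rate $2+\lambda$, supported in $[0,\infty)$. So $e^{2a_x}$ has conditional density at most $(2+\lambda)/2$, and (5) follows.

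Now take any partition of $\mathbb Z$ into finite intervals, called *blocks*, which is a function of $\hat Q$. A *chain* from $0$ to $x$ is a sequence of oriented bonds $b_j=(x_j,y_j)$, $1\le j\le m$, with $m\ge0$. Setting $y_0=0$ and $x_{m+1}=x$, we require that $y_j$ and $x_{j+1}$ lie in a common block $B_j$, and that $B_0,\dots,B_m$ are distinct. Put
$$\chi=2\sqrt{5\varrho},\qquad S(x)=\sum_{\text{chains }0\to x}\ \prod_{j}\chi|\hat Q_{b_j}|^{1/2}.$$

**Lemma 3.** *Almost everywhere on $|E|\ge E_0$, there are a constant $C$ and a sequence $\eta_j\downarrow0$ such that*
$$|G(x,0;E+i\eta_j)|\le C\langle x\rangle^5S(x)^2\quad\text{for all }x,j.$$

*Proof.* Let $\hat G_\Lambda=((\hat Q+V)_\Lambda)^{-1}$. By (5) and the Schur formula, $|\hat G_\Lambda(x,x)|>t$ has conditional probability at most $\varrho/t$.

For $x\ne y$, the restriction of $\hat G_\Lambda$ to $\{x,y\}$ is the inverse of a matrix $\begin{pmatrix}s&w\\w&s'\end{pmatrix}$, where $s-V_x$ does not depend on $V_x$. Suppose that $|\hat G_\Lambda(x,y)|=|w|/|ss'-w^2|>t$. If $\max(|s|,|s'|)\ge|w|/2$, one diagonal entry of the inverse exceeds $t/2$ in modulus. Otherwise $|ss'-w^2|\ge\frac34|w|^2$, which forces $|s|<1/t$. The total probability is at most $5\varrho/t$. Hence, for all $x,y$,
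$$\mathbb E\big[|\hat G_\Lambda(x,y)|^{1/2}\ \big|\ \hat Q,(V_v)_{v\ne x,y}\big]\le\chi. \tag{6}$$

If $y$ lies in a block $B$ and $x\notin B$, then
$$\hat G_\Lambda(y,x)=-\sum_{v\in\Lambda\cap B,\ v'\in\Lambda\setminus B}\hat G_\Lambda(y,v)\,\hat Q_{vv'}\,\hat G_{\Lambda\setminus B}(v',x).$$
The last factor does not involve the potential in $B$. Applying (6) and iterating gives $\mathbb E[|\hat G_\Lambda(0,x)|^{1/2}\mid\hat Q]\le\chi S(x)$.

By Fatou's lemma as $\Lambda\uparrow\mathbb Z$, the sum
$$\sum_x\langle x\rangle^{-2}\,|e^{-a_0-a_x}G(x,0;E+i\eta)|^{1/2}/S(x)$$
has expectation bounded uniformly in $\eta$. By Fatou's lemma again, its lower limit as $\eta\downarrow0$ is almost surely finite. ∎

## IV. Stability of first-passage times

In this section the $\tau_b$ follow (3), and $\alpha=(\mu-1)/\theta\in(0,1)$. Fix an integer $k$ with $k^\alpha\ge4$. The scales $n$ and $\ell$ are always powers of $k$, so that probabilities of order $n^{-c}$ are summable. Set
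$$\epsilon=(\mu-1)(1-\alpha)/20,\qquad K(n)=n^{\alpha-1+\epsilon}.$$

### A. Two modified passage times

Let $T^M$ be the passage time for the weights $\tau_b+M$, and $T_K$ the passage time for the weights $\min(\tau_b,K|b|)$. Thus $T_K\le T\le T^M$.

Call a bond *fast* if $\tau_b<K|b|$. A *route* is a self-avoiding path made of fast bonds, each costing $\tau_b$, and of unit *walking steps*, each costing $K$. Then $T_K(x)$ is the infimum of the costs of routes from $0$ to $x$.

A bond is fast with probability $p_b\le K^\theta|b|^{\theta(1-\alpha)-2}$. Since $0<\theta(1-\alpha)<1$, any interval $J$ with at most $3L$ sites, $L\ge1$, satisfies
$$\sum_{b\text{ touches }J}p_b\min(1,|b|/L)\le C(KL^{1-\alpha})^\theta. \tag{7}$$

**Lemma 4.** *(a) Any two sites of an interval $J$ of $\ell$ sites are joined within $J$ by a path with at most $\ell^{\alpha/2}$ bonds and passage time at most $\ell^\alpha Y_J$. Here $Y_J$ depends only on the bonds inside $J$, and $\mathbb P(Y_J>y)\le Ce^{-cy^\theta}$.*

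*(b) Almost surely, $\inf_{|y|\ge n/k}T_{K(n)}(y)\ge n^{\alpha-o(1)}$ and $T(x)=|x|^{\alpha+o(1)}$.*

*(c) If $\theta=1$, then almost surely $T(x)/|x|^\alpha$ has lower limit $0$ and upper limit $\infty$.*

The proof is in Appendix B.

### B. Contraction argument

**Proposition 5.** *Let $\theta=1$ and $M=\ln^2n$. There is $\delta_1=\delta_1(\mu)\in(0,\epsilon/2]$ such that almost surely, for all large $n$ and all $|x|<n$,*
$$T^M(x)\le T_{K(n)}(x)+n^{\alpha-\delta_1}.$$

The idea is that a route can be converted into a true path at a price proportional to the distance walked. That distance is also controlled by the change of $T_K$ with $K$. Together these facts make $T^M-T_K$ contract geometrically from one scale to the next.

*Proof.* Put $K_\ell=\rho\ell^{\alpha-1}$, with $\rho\le1$ chosen below, and $\Delta_\ell(x)=T^M(x)-T_{K_\ell}(x)$. Fix $\sqrt n\le\ell<n$, and define fast bonds using $K_\ell$.

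*Step 1: skeletons.* Divide $\mathbb Z$ into cells $J_i=[i\ell,(i+1)\ell)$. Let $Y_i$ be $Y_{J_i}$ plus the passage time of the nearest-neighbour bond from $J_i$ to $J_{i+1}$. The $Y_i$ are independent, and they are independent of the bonds joining distinct non-adjacent cells. For some fixed $c>0$ they satisfy $\mathbb Ee^{cY_i}\le e$.

A *skeleton* $\sigma$ of size $m$ is a sequence of distinct cells $C_0=J_0,C_1,\dots,C_m$, together with a bond joining each consecutive pair that is not adjacent. These bonds are longer than $\ell$. The skeleton is *open* if they are all fast. Let $Y(\sigma)$ be the sum of the $Y_i$ over its cells, and let
$$W(\sigma)=\sum_{b\text{ fast, touching a cell of }\sigma}\min(1,|b|/\ell).$$

By (7), we can fix $\rho$ so that $e^{24}\sum_{b\text{ touches }J_0}p_b\min(1,|b|/\ell)\le1$. Using independence and $e^{24w}-1\le e^{24}w$ for $0\le w\le1$, we get
$$\mathbb E[1_{\sigma\text{ open}}\,e^{24W(\sigma)}]\le e^{m+1}\prod_{b\in\sigma}e^{24}p_b .$$
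The same bound holds with $cY(\sigma)$ in place of $24W(\sigma)$.

At each step of a skeleton there are two adjacent cells, and the other choices have total weight at most 1. So the right side sums to at most $3^me^{m+1}$ over skeletons of size $m$. Since $3e^{-2}<1$,
$$\mathbb E\sum_{\sigma\text{ open}}e^{-3m}\big(e^{24W(\sigma)}+e^{cY(\sigma)}\big)\le C.$$
Taking the logarithm of the sum gives a variable $U\ge1$ with $\mathbb EU\le C$ such that every open skeleton satisfies
$$W(\sigma)\le m/8+U,\qquad Y(\sigma)\le C(m+U). \tag{8}$$

*Step 2: a long skeleton forces walking.* Take a route to $x$ of cost at most $T_{K_\ell}(x)+1$, with $\Gamma$ walking steps. Starting from $C_0=J_0$, let $C_{j+1}$ be the cell entered at the last exit from $C_j$, and stop at the cell containing $x$. This produces an open skeleton $\sigma$.

Call a cell *bad* if the fast bonds touching it have total length greater than $\ell/2$. Each bond touches at most two cells. Hence $\sigma$ has at most $4W(\sigma)\le m/2+4U$ bad cells.

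Suppose that $0<j<m$ and $C_j$ is not bad. The route can enter or leave $C_j$ only through adjacent cells. After its last exit from $C_{j-1}$, it must therefore cross $C_j$ to the opposite side. Fast bonds cover at most $\ell/2$ of this distance, so at least $\ell/2$ walking steps touch $C_j$. There are at most $4\Gamma/\ell$ such cells. Consequently
$$m\le8\Gamma/\ell+10U. \tag{9}$$

*Step 3: conversion to a true path.* Keep the bonds of $\sigma$. Join consecutive adjacent cells by their nearest-neighbour bond, and use Lemma 4(a) inside each cell. For large $n$ we have $M\ell^{\alpha/2}\le\ell^\alpha$, so
$$T^M(x)\le T_{K_\ell}(x)+1+\ell^\alpha\big(Y(\sigma)+2m+2\big).$$
With (8) and (9), this gives
$$\Delta_\ell(x)\le C\ell^{\alpha-1}\Gamma+C\ell^\alpha U. \tag{10}$$

*Step 4: iteration.* Evaluate the same route with the smaller walking cost $K_{k\ell}$. This yields
$$(K_\ell-K_{k\ell})\Gamma\le T_{K_\ell}(x)-T_{K_{k\ell}}(x)+1=\Delta_{k\ell}(x)-\Delta_\ell(x)+1.$$
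The difference $K_\ell-K_{k\ell}$ is a fixed positive multiple of $\ell^{\alpha-1}$. So (10) becomes
$$\Delta_\ell(x)\le C_1\big(\Delta_{k\ell}(x)-\Delta_\ell(x)\big)+C\ell^\alpha U.$$
The variable $U$ does not depend on $x$. Thus $d_\ell=\mathbb E\max_{|x|<n}\Delta_\ell(x)$ obeys
$$d_\ell\le\frac{C_1}{1+C_1}\,d_{k\ell}+C\ell^\alpha .$$
Lemma 4(a) gives $d_n\le Cn^\alpha$. Therefore $d_\ell\le Cn^\alpha(\ell/n)^{c_1}$ for some $c_1=c_1(\mu)\in(0,1]$.

Take the least $\ell\ge n^{1-\epsilon}$. Then $K_\ell\le K(n)$ and $d_\ell\le Cn^{\alpha-c_1\epsilon}$. Markov's inequality and Borel–Cantelli prove the claim with $\delta_1=c_1\epsilon/2$. ∎

## V. Localised state decay

### A. Weak cuts

Consider the BBRM or the Weibull ensemble, with $\alpha<1$. Call $i$ a *cut* if
$$Z_i:=\sum_{b\text{ crosses }i}\hat Q_b^{1/2}\le\zeta:=\frac1{16\chi}.$$
The blocks are obtained by separating $i$ from $i+1$ at every cut. We first show that
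$$\mathbb P(\text{the block of }0\text{ has more than }R\text{ sites})\le CR^{-(\mu-1)/2}. \tag{11}$$

Since $\mathbb E\hat Q_b^{1/2}\le C|b|^{-1-\mu}$, bonds longer than $r$ contribute at most $Cr^{1-\mu}$ to $\mathbb EZ_i$. Take $r$ large and condition the finitely many shorter crossing bonds to have large $\tau_b$. The conditional mean of $Z_i$ is then below $\zeta/4$, so $p=\mathbb P(Z_i\le\zeta/2)>0$.

Now test $j$ sites spaced by $2r$. The contributions of bonds of length at most $r$ are independent at these sites. The probability that none is a cut is therefore at most $(1-p)^j+Cjr^{1-\mu}$. Taking $j$ a large multiple of $\ln R$ and $r=\lfloor R/(8j)\rfloor$, on both sides of $0$, proves (11).

Define
$$t_b=\max\{1,\,-\ln\hat Q_b-A\ln(2|b|)\},$$
where $A$ is so large that $\chi\sum_{r\ge1}r(2r)^{-A/2}\le\frac18$. Then $\chi\hat Q_b^{1/2}=w_be^{-t_b/2}$, with
$$w_b=\chi\max\{e^{1/2}\hat Q_b^{1/2},\,(2|b|)^{-A/2}\}.$$
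The $w_b$ sum to at most $\frac14$ across any cut, hence to at most $\frac12$ over the bonds leaving a block. So the products $\prod_jw_{b_j}$ sum to at most 2 over the chains from $0$ to $x$, and
$$S(x)\le2e^{-t(x)/2},\qquad t(x):=\inf_{\text{chains }0\to x}\sum_jt_{b_j}. \tag{12}$$

**Lemma 6.** *Almost surely, for all large $n$, every chain from $0$ to $x$ with all its sites in $[-n,n]$ satisfies*
$$\sum_jt_{b_j}\ge\beta T_{K(n)}(x)-n^{\alpha-\epsilon/2}.$$

*Proof.* We may assume that $\sum_jt_{b_j}\le\beta T_{K(n)}(x)\le\beta n^{\alpha+\epsilon}$. The chain then has at most $\beta n^{\alpha+\epsilon}$ bonds, and each satisfies $\beta\tau_b\le t_b+C\ln n$.

Call $b$ *cheap* if $\tau_b\le n^{2\epsilon}$. At most $2n^{\alpha-\epsilon}$ bonds of the chain are not cheap, so
$$\beta\sum_{b_j\text{ not cheap}}\tau_{b_j}\le\sum_jt_{b_j}+Cn^{\alpha-\epsilon}\ln n.$$

We cover the cheap bonds and the moves inside blocks by walking. With $R=n^{(1-\alpha)/2}$, the distance walked has three parts.

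- Pieces of length at most $R$ contribute at most $Cn^{\alpha+\epsilon}R\le Cn^{1-9\epsilon}$.
- The cheap bonds in $[-n,n]$ that are longer than $R$ have mean total length at most $Cn^{1+2\epsilon}R^{1-\mu}=Cn^{1-8\epsilon}$.
- Longer moves inside blocks contribute at most the number of sites of $[-n,n]$ lying in blocks larger than $R$. By (11), this number has mean at most $Cn^{1-5\epsilon}$.

These bounds do not depend on the chain. By Markov's inequality and Borel–Cantelli, the distance is at most $n^{1-4\epsilon}$ for all large $n$. At rate $K(n)$, it costs at most $n^{\alpha-3\epsilon}$. ∎

Let a chain to $x$ have *radius* $r\ge|x|$, the largest modulus of its sites. Choose $n$ with $n/k\le r<n$. Stop the chain at a site of modulus $r$, and apply Lemmas 6 and 4(b). Uniformly over chains,
$$\sum_jt_{b_j}\ge r^{\alpha-o(1)}. \tag{13}$$
Together with Lemma 3 and (12), this verifies the hypothesis of Lemma 1 on $|E|\ge E_0$ and gives
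$$|u(x)|\le C\langle x\rangle^5e^{-t(x)},\qquad t(x)\ge|x|^{\alpha-o(1)}. \tag{14}$$

### B. The BBRM: proof of Theorem 1

Here $\alpha=\mu-1$. Set $\delta=(1-\alpha)\delta_1$, and let $|x|$ be large.

*Upper bound.* If a chain to $x$ has radius greater than $|x|^{1+\delta_1}$, then (13) and Lemma 4(b) give $\sum_jt_{b_j}\ge\beta T(x)$. Otherwise it lies in $(-n,n)$ for some $n\le k|x|^{1+\delta_1}$. Lemma 6 and Proposition 5 then give $\sum_jt_{b_j}\ge\beta T(x)-Cn^{\alpha-\delta_1}$. Since $(1+\delta_1)(\alpha-\delta_1)\le\alpha-\delta$, equation (14) yields
$$\ln|u(x)|\le-\beta T(x)+C|x|^{\alpha-\delta}.$$

*Lower bound.* Take the least $n>|x|$. By Proposition 5, some path from $0$ to $x$ has
$$\sum_b(\tau_b+\ln^2n)\le T(x)+n^{\alpha-\delta_1}+1.$$
By Lemma 4(b), this path stays in $[-n^2,n^2]$. By Lemma 2, $\ln|u|$ drops across each of its bonds by at most $\beta\tau_b+C\ln n\le\beta(\tau_b+\ln^2n)$. Hence
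$$\ln|u(x)|\ge-\beta T(x)-C|x|^{\alpha-\delta}.$$
Lemma 2 also shows that $u$ has no zeros.

For large $|x|$, the coefficient of $|x|^{\alpha-\delta}$ in both bounds can be taken deterministic, so Lemma 1 applies. Letting $E_0\downarrow0$ along a sequence gives simplicity and (1). The point $0$ carries at most an atom, so the whole spectrum is pure point. The remaining claims follow from (1) and Lemma 4(b,c). ∎

### C. Non-universality: proof of Theorem 2

For $\alpha<1$, take the Weibull ensemble with $\theta=(\mu-1)/\alpha$. Equation (14) gives $-\ln|u(x)|\ge|x|^{\alpha-o(1)}$. Lemma 2, applied along the path of Lemma 4(a), gives $-\ln|u(x)|\le|x|^{\alpha+o(1)}$. We conclude by Lemma 1 with $F(x)=|x|^{\alpha\pm s}$, for all small rational $s>0$.

For $\alpha=1$, take the RSM. Fix an integer $r_0\ge1$ with $\beta r_0^{1+\mu}\ge2$. Now call $i$ a cut if no non-zero bond longer than $r_0$ crosses $i$ and
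$$\sum_{b\text{ crosses }i}\chi|Q_b|^{1/2}\le\tfrac14 .$$
This event has positive probability because $\sum_{b\text{ crosses }i}|b|^{-1-\mu}<\infty$. By the ergodic theorem, the cuts have positive density.

A non-zero bond crosses at most $r_0$ cuts. For large $|x|$, a chain contributing to $S(x)$ therefore has at least $c|x|$ bonds. Hence $S(x)\le\sum_{m\ge c|x|}2^{-m}$, and Lemma 3 gives exponential decay.

In the other direction, Lemma 2 along nearest neighbours and the law of large numbers for $\ln|Q_{i,i+1}|$ give $|u(x)|\ge c\exp(-\langle x\rangle\ln^2\langle x\rangle)$. Lemma 1 completes the proof. ∎

### D. The regime $\mu>2$: proof of Theorem 3

The nearest-neighbour path gives $T(x)\le(1+o(1))|x|$.

Apply Lemma 3 with single sites as blocks and with $E_0$ large, so that $\chi$ is small. Define $M$ by $\chi^{1/2}=e^{-\beta M/4}$, and factorise
$$\chi\hat Q_{xy}^{1/2}=\Big[\chi^{1/2}Q_{xy}^{1/4}e^{(a_x+a_y)/2}\Big]\,e^{-\beta(\tau_{xy}+M)/4}.$$
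Since $\mathbb Ee^{a_x}=2$, the products of the brackets, summed over self-avoiding paths of $m$ bonds from $0$, have mean at most $2^{m+1}(C\chi^{1/2})^m$. This is summable for small $\chi$. Hence $S(x)\le Ce^{-\beta T^M(x)/4}$ almost surely.

Let $h_i=\inf_{b\text{ crosses }i}(\tau_b+M)/|b|$. A path from $0$ to $x>0$ crosses every $i\in[0,x)$, so $T^M(x)\ge\sum_{0\le i<x}h_i$. The case $x<0$ is symmetric. For every fixed $K$, the condition $\mu>2$ gives
$$\mathbb P(h_0<K)\le K\sum_{r>M/K}r^{1-\mu}\longrightarrow0\qquad(M\to\infty).$$
By the ergodic theorem, $\liminf T^M(x)/|x|$ exceeds any prescribed constant once $E_0$ is large enough.

Lemmas 1 and 3 now show that the spectrum in $|E|\ge E_0$ is pure point, and that the vectors $P_E\delta_y$ there decay at rate at least $\gamma$. Finally, $\sup_y\|Q\delta_y\|=\infty$ by ergodicity, so this part of the spectrum is not empty. ∎

## VI. Conclusion

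For $1<\mu<2$, the correspondence of [1] between BBRM eigenstates and first-passage percolation is asymptotically exact at all disorder strengths and non-zero energies [section V B]. The corrections due to interference are local, and the passage time is insensitive to them [section IV]. The correspondence fails for $\mu>2$ [section V D]. Within the broadly distributed class, the decay exponent depends on the very small matrix elements: in our examples, $f(s)\sim(\ln s)^\theta$ gives the exponent $(\mu-1)/\theta$ [section V C].

We have not treated $\mu\le1$, the marginal case $\mu=2$, or possible zero modes of the BBRM. Nor do we estimate the distance at which the asymptotic laws set in. At small $\beta$ it may exceed the system sizes simulated in [1].

## Appendix A: From the resolvent to the eigenstates

We prove Lemma 1. Let $Q'$ be the restriction of $Q$ to $\mathbb Z\setminus\{0\}$. Write $(Q_{y0})_{y\ne0}=\xi h$, where $\xi=e^{-m_0}$ for the BBRM and $\xi=1$ otherwise. With $\psi_z=(Q'-z)^{-1}h$ and $\Sigma(z)=\langle h,\psi_z\rangle$,
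$$\frac1{G(0,0;z)}=Q_{00}-z-\xi^2\Sigma(z),\qquad G(\cdot,0;z)=G(0,0;z)(\delta_0-\xi\psi_z). \tag{A1}$$

Let $\nu$ be the spectral measure of $\delta_0$. We claim that its conditional mean given $(h,Q')$ is absolutely continuous on $I$. With a random diagonal, this is rank-one spectral averaging [9]: the integral of $\nu$ over $Q_{00}\in\mathbb R$ is Lebesgue measure.

For the BBRM, (M) shows that $v=\ln\xi^2$ has a density and is independent of $(h,Q')$. By (A1),
$$\int\frac{E\,\nu(dE)}{E-z}=\frac{\partial}{\partial v}\log\big(z+e^v\Sigma(z)\big).$$
The argument of the logarithm stays in the upper half-plane. After integration over any bounded interval of $v$, the imaginary part is therefore at most $\pi$ in modulus. So the integrated signed measure $E\,\nu(dE)$ has a bounded density, which proves the claim away from $0$.

Let $\mathcal E$ be the set of $E\in I$ such that $\|\psi_{E+i\eta}\|$ stays bounded as $\eta\downarrow0$, and such that the resulting $\ell^2$ limit $\psi_E$ obeys the bounds assumed in (b). This set depends only on $(h,Q')$, because changing $\xi$ shifts $T(x)$, $x\ne0$, by a constant. The norm $\|\psi_{E+i\eta}\|$ is monotone in $\eta$, so (A1) and the hypotheses show that $\mathcal E$ has full Lebesgue measure in $I$. By the claim, $\nu(I\setminus\mathcal E)=0$ almost surely.

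On $\mathcal E$, the limit $\Sigma(E+i0)$ is real and finite. For $\nu$-almost every $E$, $\operatorname{Im}G(0,0;E+i\eta)$ does not tend to zero. For such $E\in\mathcal E$, (A1) forces $Q_{00}-E-\xi^2\Sigma(E)=0$, so $\delta_0-\xi\psi_E$ is an eigenstate. Thus $\nu$ is atomic on $I$, and translation invariance gives (a). Since $P_E\delta_0=\lim_{\eta\downarrow0}(-i\eta)G(\cdot,0;E+i\eta)$ is a multiple of this eigenstate, (b) follows.

For (c), translation invariance shows that no non-zero $P_E\delta_y$ has a zero. Hence $P_E\delta_0\ne0$ for every eigenvalue $E\in I$. By the claim, $\nu$ almost surely gives no mass to the countably many eigenvalues of $Q'$ in $I$. An eigenstate vanishing at $0$ would restrict to an eigenstate of $Q'$, so there is none. The eigenspaces are therefore one-dimensional. ∎

## Appendix B: Estimates on passage times

We prove Lemma 4. Part (a) uses the hierarchical construction of [4,12].

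(a) Divide $J$ repeatedly into $k$ equal parts. In each interval of level $j$, which has $\ell k^{-j}$ sites, select the quickest bond between each pair of its children. Let $(\ell k^{-j})^\alpha X_j$ be the largest passage time selected at that level. By (3),
$$\mathbb P(X_j>y)\le k^{j+2}e^{-y^\theta/k^2}.$$
To join sites in different children, use the selected bond and recurse inside both children. For sites in the same child, recurse directly. This uses at most $2^j$ bonds of level $j$, hence at most $2^{\log_k\ell}\le\ell^{\alpha/2}$ in total. We may take $Y_J=\sum_j2^{-j}X_j$. If $Y_J>y$, then $X_j>(3/2)^jy/4$ for some $j$, and a union bound gives the tail estimate.

(b) If the fast bonds touching $[-L,L]$ have total length at most $L/2$, then any route leaving this interval makes at least $L/2$ walking steps. On that event,
$$\inf_{|y|>L}T_K(y)\ge KL/2. \tag{B1}$$
By (7) and Markov's inequality, the event fails with probability at most $C(KL^{1-\alpha})^\theta$. Take $L=n/(2k)$ and $K=n^{\alpha-1-s}\le K(n)$, with $s>0$ arbitrary. Borel–Cantelli gives the first assertion and the lower bound on $T$. The upper bound follows from (a), applied to $[0,n)$ and $(-n,0]$.

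(c) Changing finitely many $\tau_b$ changes $T$ by a bounded amount, so both limits are almost surely constant. It suffices to show that $T(x)/|x|^\alpha$ is arbitrarily small, or arbitrarily large, with probability bounded below along a sequence of sites.

Fix $j$ and let $\ell=n/k^j$. With probability bounded below in $n$, some bond joining $[0,\ell)$ to $[n,n+\ell)$ has $\tau_b\le\ell^\alpha$. Independently, both intervals have $Y_J\le C$ with probability at least $\frac14$, where $C$ does not depend on $j$. On these events, $T(n)\le(2C+1)k^{-j\alpha}n^\alpha$.

For large values, let $K=Bn^{\alpha-1}$ with $B$ arbitrary. The fast bonds touching $[-n,n]$ with length at most $sn$ have mean total length at most $CBs^{1-\alpha}n$. For small $s$, their total length is thus at most $n/2$ with probability at least $\frac12$. Independently, no longer fast bond touches $[-n,n]$ with probability at least $\exp(-CBs^{-\alpha})$. On these events, (B1) gives $T(2n)\ge Bn^\alpha/2$. ∎
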